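# Empirical likelihood based confidence regions for first order tail parameters: every real index, with optimal length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worms and Worms obtained chi-square limits for an empirical likelihood ratio built on Zhang's estimating equations, when the excesses over a high threshold are approximately Generalized Pareto with index $\gamma>0$. We determine the limits for every real $\gamma$ and every tuning parameter $r\le 1/2$, without smoothness assumptions. When the bias is negligible, the joint ratio is always asymptotically $\chi^2(2)$. The globally profiled ratio is asymptotically $\chi^2(1)$ if and only if $\gamma\notin(-\min(1,1-r),-1/2]$, and we identify its limit in the remaining range. A data-driven choice of $r$ removes this exception. It gives chi-square limits locally uniformly in $\gamma\in\mathbb R$, and intervals of the shortest possible asymptotic length. A third estimating equation handles a non-negligible bias.

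## 1. Introduction

The upper tail of an i.i.d. sample $X_1,\dots,X_n$ with distribution function $F$ is commonly described by the Generalized Pareto Distribution (GPD)
$$G_{\gamma,\sigma}(y)=1-(1+\gamma y/\sigma)_+^{-1/\gamma},\qquad y\ge0 .$$
By Balkema and de Haan (1974) and Pickands (1975), this family approximates the law of the excesses over a high threshold whenever $F$ lies in a domain of attraction, whatever the sign of $\gamma$.

Maximum likelihood is regular for $\gamma>-1/2$ (Smith, 1987; Drees, Ferreira and de Haan, 2004). Below that value the endpoint changes the theory, and separate results are needed (Falk, 1995; Peng and Qi, 2009; Wang, Peng, Qi and Xu, 2019). Given excesses $Y_1,\dots,Y_k$, Zhang (2007) proposed to solve
$$\frac1k\sum_{i=1}^k\log(1+\gamma Y_i/\sigma)=\gamma,\qquad \frac1k\sum_{i=1}^k(1+\gamma Y_i/\sigma)^{r/\gamma}=\frac1{1-r}.\tag{1}$$
These are the likelihood equations when $r=-\gamma$. His limit theory also requires $\gamma>-1/2$.

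Worms and Worms (2010) combined (1) with empirical likelihood (Owen, 1990; Qin and Lawless, 1994). They assumed that $\gamma>0$, that $F$ is twice differentiable and that the second order bias is negligible. They proved a $\chi^2(2)$ limit for the couple $(\gamma,\sigma)$ when $r<1/2$, and a $\chi^2(1)$ limit at a local minimizer in $\sigma$ when $r<1/3$.

Other empirical likelihood intervals for $\gamma$ start from Hill's estimator, and so need $\gamma>0$ (Lu and Peng, 2002; Li and Qi, 2019; Liang and Nolde, 2026). The last of these fits a bias term, but its limit theorem still assumes that the bias is negligible. Outside empirical likelihood, Zhou (2026) gives conservative confidence sets for $\gamma>0$ under a possibly diverging bias.

This paper treats the whole real line, and makes four contributions.

1. The joint limit holds for every $\gamma\in\mathbb R$ and every $r\le1/2$ (Theorem 1).
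2. For the global profile and $r<1/2$, the $\chi^2(1)$ limit breaks down at $\gamma=-1/2$ and *reappears* at $\gamma=-\min(1,1-r)$. In between, the limit is the squared distance from a Gaussian vector to a broken line (Theorem 2).
3. With $r$ an estimate of $\min(-\gamma,1/2)$, both chi-square limits hold everywhere, uniformly across $\gamma=-1/2$. The resulting interval has optimal length (Theorem 3).
4. Given a consistent estimator of a negative second order parameter, chi-square limits can be retained for every real $\gamma$ when the bias is of the order of the standard error (Theorem 4).

Limits expressed as Gaussian distances go back to Chernoff (1954), and empirical likelihood with infinite variance was studied by Peng (2004). The difficulty here is that, for $\gamma\le-1/2$, varying $\sigma$ can make a single term of (1) as large as the sum of the others. The usual quadratic expansion is then false.

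Section 2 states the results and Section 3 proves them. Technical lemmas are in the Appendix.

## 2. Methodology and statement of the results

### 2.1. Notations and assumptions

Put $h_s(x)=\int_0^xe^{su}du$, with inverse $H_s(y)=s^{-1}\log(1+sy)$, where $H_0(y)=y$. For $\rho\le0$ let
$$\eta_{\gamma,\rho}(x)=\int_0^xe^{-\gamma(x-u)}h_\rho(u)\,du\quad(\gamma\ge0),\qquad \eta_{\gamma,\rho}(x)=\frac{h_\rho(x)}{\gamma+\rho}\quad(\gamma<0).$$
The integral equals $(h_\rho-h_{-\gamma})(x)/(\gamma+\rho)$ whenever $\gamma+\rho\ne0$. The variables $E,E_1,E_2,\dots$ are independent standard exponentials.

We condition on the number $k=k_n\to\infty$ of excesses over the threshold $u_n$, and write $L=\log k$. The excesses can be represented as $Y_i=Q_n(E_i)$, with $Q_n$ positive and nondecreasing. Our assumption is the following.

**(C)** *There are $\gamma_n\to\gamma_0\in\mathbb R$, $\sigma_n>0$, $\lambda\in\mathbb R$ and $\rho\le0$ such that*
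$$Q_n(x)=\sigma_nh_{\gamma_n}\big(x+k^{-1/2}\eta_n(x)\big),\qquad 0<x\le2L,$$
*where $|\eta_n(x)|\le Ce^{x/8}$ and $\eta_n\to\lambda\eta_{\gamma_0,\rho}$ uniformly on bounded sets.*

This allows $F$ to depend on $n$. For fixed $F$ it follows from the usual second order condition. Let $U(t)=F^{\leftarrow}(1-1/t)$, $\omega=U(\infty)$ and $\bar F=1-F$.

**Lemma 1.** *Suppose that $\bar F(u_n)\to0$ and that, for all real $x$,*
$$\frac1{A(t)}\Big(\frac{U(te^x)-U(t)}{a(t)}-h_{\gamma_0}(x)\Big)\longrightarrow\int_0^xe^{\gamma_0u}h_\rho(u)\,du\qquad(t\to\infty),\tag{2}$$
*where $a>0$ and $A\to0$ has constant sign. Let $a_n=A(1/\bar F(u_n))$. If $\sqrt k\,a_n\to\lambda$, then (C) holds with $\gamma_n=\gamma_0$ and*
$$\sigma_n=a(1/\bar F(u_n))\quad(\gamma_0\ge0),\qquad \sigma_n=|\gamma_0|(\omega-u_n)\quad(\gamma_0<0).$$

The assumptions of Worms and Worms imply (2) with $a(t)=tU'(t)$, $\gamma_0>0$ and $\lambda=0$.

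### 2.2. Confidence regions for the couple $(\gamma,\sigma_n)$

For $r\le1/2$ define the strictly convex function
$$\chi_r(x)=1-(2-r)x+(1-r)^2\int_0^xh_r(u)\,du .$$
For $r\ne0$,
$$\chi_r(x)=\frac{(1-r)^2}{r^2}\Big(e^{rx}-\frac1{1-r}\Big)-\frac{x-1}r.\tag{3}$$
Integration gives $\mathbb E\chi_r(E)=\mathbb E[(E-1)\chi_r(E)]=0$ and $\mathbb E\chi_r(E)^2=1/(1-2r)$, which is infinite at $r=1/2$.

Call $R_i=H_\gamma(Y_i/\sigma)$ the *residuals* at $(\gamma,\sigma)$. Set
$$l_r(\gamma,\sigma)=\inf\Big\{-2\sum_i\log(kp_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_i(R_i-1)=\sum_ip_i\chi_r(R_i)=0\Big\},$$
with the value $+\infty$ if a residual is undefined or the constraints cannot be met. By (3), this is the statistic of Worms and Worms, extended to $\gamma=0$ and $r=0$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^2$, and put
$$q=\sqrt{1-2r},\qquad f(x)=(x-1,\ q\chi_r(x)),\qquad\beta_\rho=\mathbb E[f'(E)\eta_{\gamma_0,\rho}(E)].$$

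**Theorem 1.** *Under (C), for every $\gamma_0\in\mathbb R$ and $r\le1/2$,*
$$l_r(\gamma_n,\sigma_n)\xrightarrow{d}|Z+\lambda\beta_\rho|^2 .$$
*The limit is $\chi^2(2)$ if and only if $\lambda=0$.*

### 2.3. Confidence interval for $\gamma$

Let $l_r(\gamma)=\inf_{\sigma>0}l_r(\gamma,\sigma)$ be the global profile, and let $\kappa=\min(1,1-r)$.

**Theorem 2.** *Assume (C) with $\gamma_n=\gamma_0$ and $\lambda=0$, and let $r\le1/2$. Then $l_r(\gamma_0)$ converges in law to a variable $D$, and*
$$D\sim\chi^2(1)\iff\gamma_0\notin(-\kappa,-1/2].$$
*For $-\kappa<\gamma_0\le-1/2$, let $\theta\in(0,\pi/2)$ be the angle between the vectors $(1-r+\gamma_0,-q\gamma_0)$ and $(1-r-\kappa,q\kappa)$. Then, for $c>0$,*
$$\mathbb P(D>c)\le\mathbb P(\chi^2(1)>c)+\frac1\pi\int_0^{\theta/2}\big(e^{-c/2}-e^{-c/(2\cos^2u)}\big)\,du,\tag{4}$$
*with equality if $\gamma_0<-1/2$.*

**Remark 1.** The last term of (4) is at most $\frac c{2\pi}e^{-c/2}(\tan\frac\theta2-\frac\theta2)$. For the customary choice $r=-1/2$ we have $\theta\le\arctan(1/\sqrt2)$, and this bound is below $0.001$ at the 95% quantile of $\chi^2(1)$. So the nominal 95% interval $\{\gamma:l_{-1/2}(\gamma)\le c\}$ has limiting coverage at least 94.9% for every real $\gamma_0$.

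### 2.4. Choice of $r$

Let $\tilde\gamma$ be any estimator with $\tilde\gamma-\gamma_n=O_{\mathbb P}(k^{-1/2})$. Pickands' estimator $\log_2(Y_{(\lceil3k/4\rceil)}/Y_{(\lceil k/2\rceil)}-1)$ qualifies under (C). Indeed, the two order statistics equal $\sigma_n(h_{\gamma_n}(x)+O_{\mathbb P}(k^{-1/2}))$ with $x=\log4$ and $x=\log2$. Put
$$\hat r=\min(-\tilde\gamma,1/2),\qquad\tau=\max(1+\gamma_0,-\gamma_0).$$

**Theorem 3.** *Assume (C), with any $\gamma_0\in\mathbb R$, and fix $c>0$.*

*(i) If $\lambda=0$, then $l_{\hat r}(\gamma_n,\sigma_n)\xrightarrow{d}\chi^2(2)$ and $l_{\hat r}(\gamma_n)\xrightarrow{d}\chi^2(1)$.*

*(ii) With probability tending to one, $l_{\hat r}$ has a unique zero $(\hat\gamma,\hat\sigma)$ and $\{\gamma\in\mathbb R:l_{\hat r}(\gamma)\le c\}$ is an interval. Its endpoints are $\hat\gamma\pm\tau\sqrt{c/k}+o_{\mathbb P}(k^{-1/2})$, and*
$$\sqrt k(\hat\gamma-\gamma_n)\xrightarrow{d}\mathcal N\Big(\frac{\lambda\tau}{(1-\rho)(\tau-\rho)},\ \tau^2\Big).$$

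*(iii) Uniformly on the region $\{l_{\hat r}(\gamma,\sigma)\le c\}$, we have $|\gamma-\gamma_n|+|\sigma/\sigma_n-1|=O_{\mathbb P}(k^{-1/2})$. If $\gamma_0<-1/2$, the fitted endpoint $\sigma/|\gamma|$ has relative error $O_{\mathbb P}(k^{\gamma_0+\varepsilon})$ uniformly on this region, for each $\varepsilon>0$.*

*(iv) Let $I_n$ be any intervals computed from the excesses such that $\liminf\mathbb P(\gamma_n\in I_n)\ge\mathbb P(\chi^2(1)\le c)$ for exact $G_{\gamma_n,\sigma_n}$ samples, whenever $(\gamma_n,\sigma_n)\to(\gamma_0,1)$. If under $G_{\gamma_0,1}$ their length is at most $2x/\sqrt k$ with probability tending to one, then $x\ge\tau\sqrt c$.*

**Remark 2.** The sequence $\gamma_n$ may converge at any speed. A subsequence argument therefore makes (i) uniform over all excess laws whose index lies in a compact set and which satisfy $|\eta_n(x)|\le\varepsilon_ne^{x/8}$, for a given $\varepsilon_n\to0$.

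**Remark 3.** The variances $(1+\gamma)^2$ and $\gamma^2$ are familiar from the regular and irregular likelihood theories cited above. Here one statistic attains both, with one calibration and no knowledge of the regime. Intervals of Hill type do not contradict (iv), since they tie the scale to the threshold.

### 2.5. Non-negligible bias

As in Feuerverger and Hall (1999) and Liang and Nolde (2026), we treat the size of the bias as a nuisance parameter. Given $\hat\rho<0$, let
$$g_r(x)=\Big(x-1,\ \chi_r(x),\ e^{(r-1)x}-\frac1{2-r}\Big),\qquad M(\gamma)=\int_0^\infty g_{\hat r}'(x)\eta_{\gamma,\hat\rho}(x)e^{-x}dx .$$
Define $\tilde l(\gamma,\sigma)$ like $l_r(\gamma,\sigma)$, replacing the two moment constraints by
$$\sum_ip_ig_{\hat r}(R_i)=yk^{-1/2}M(\gamma)\quad\text{for some }|y|\le L.$$
Put $\tilde l(\gamma)=\inf_\sigma\tilde l(\gamma,\sigma)$.

**Theorem 4.** *Assume (C) with $\gamma_n=\gamma_0\in\mathbb R$, $\lambda\in\mathbb R$ and $\rho<0$, and suppose that $\hat\rho\to\rho$ in probability. Then*
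$$\tilde l(\gamma_0,\sigma_n)\xrightarrow{d}\chi^2(2),\qquad\tilde l(\gamma_0)\xrightarrow{d}\chi^2(1).$$
*Moreover, $\tilde l(\gamma_0+v/\sqrt k)$ converges to a noncentral $\chi^2(1)$ law with noncentrality $C_0v^2$, where $C_0>0$.*

When $\lambda=0$, condition (C) holds with every $\rho$, so any negative constant can serve as $\hat\rho$.

## 3. Proofs

We begin with Theorem 2, whose proof supplies the tools for the others. The constants $C$ and $c_0$ are positive. They may change from line to line and may depend on the sample point. Inequalities are meant for large $n$.

### 3.1. Proof of Theorem 2

We treat two cases together.

- In the *fixed case*, $r_n=\bar r_n=r$.
- In the *adaptive case*, $r_n=\hat r$, $\bar r_n=\min(-\gamma_n,1/2)$ and $r=\min(-\gamma_0,1/2)$.

Rescaling the constraints does not change the ratio, so we use
$$q_n=h_{2r_n-1}(L)^{-1/2},\qquad f_n(x)=(x-1,\ q_n\chi_{r_n}(x)),\qquad w_n=k^{-1/2}f_n .$$
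For $s>-\kappa$, integration gives
$$d(s):=\mathbb E[f'(E)h_{-s}(E)]=\frac{(1-r+s,\ -qs)}{(1+s)(1-r+s)}.\tag{5}$$
Let $\mathbf e_\infty$ be the unit vector along $(-r,q)$ if $r<0$, and $(0,1)$ if $r\ge0$. Let $\mathbf e$ be the unit vector along $d=d(\gamma_0)$ if $\gamma_0>-\kappa$, and $\mathbf e=\mathbf e_\infty$ otherwise. The angle $\theta$ of Theorem 2 is the angle between $\mathbf e$ and $\mathbf e_\infty$.

Along any sequence $r_n\to r$ with $r_n\le1/2$, we have $q_n\to q$ and $q_n\ge L^{-1/2}$. The following facts come from (3) and from $\chi_r'=(1-r)^2h_r-(2-r)$.

**(E1)** For every $s>\max(r,0)$, $|f_n(x)|+|f_n'(x)|\le Ce^{sx}$. If $r=1/2$, then $\chi_{r_n}(x)=(1+o(1))e^{r_nx}+O(1+x)$. Hence, in all cases, $\sup_{0\le x\le L+C}|w_n(x)|\to0$.

**(E2)** The direction of $f_n(x)$ tends to $\mathbf e_\infty$, uniformly in $x\ge L$. If $r<1/2$, the direction of $f_n'(x)$ tends to $\mathbf e_\infty$ as $n,x\to\infty$.

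**(E3)** The vector $\xi=(2+q(2-r),1)$ satisfies $\xi\cdot f_n'\ge1+q_nh_{r_n}/4$, $\xi\cdot\mathbf e>0$ and $\xi\cdot\mathbf e_\infty>0$.

For a real sequence $v_n\to v$, put $\gamma_n'=\gamma_n+v_n/\sqrt k$ and $\alpha_n=-\gamma_n'$. Put $\sigma_n'=\sigma_n$ if $\gamma_0\ge0$, and $\sigma_n'=\sigma_n\gamma_n'/\gamma_n$ otherwise. From now on $R_1\ge\dots\ge R_k$ are the residuals at $(\gamma_n',\sigma_n')$, and $N(x)=\#\{i:R_i>x\}$.

**Proposition 1.** *Under (C), every subsequence has a further subsequence along which the samples can be placed on one probability space with the following property. Almost surely, $r_n-\bar r_n=O(k^{-1/2})$ and, simultaneously for all sequences $v_n\to v$,*
$$ke^{-R_j}\to\Gamma_j\quad(j=1,2),\qquad0<\Gamma_1<\Gamma_2,\tag{6}$$
$$N(x)\le Cke^{-x}\ \ (x\ge0),\qquad N(x)\sim ke^{-x}\ \text{ uniformly on }[0,L-L^{1/3}],\tag{7}$$
$$\sum_iw_n(R_i)\to S:=Z+\lambda\beta_\rho-v\beta_0 .\tag{8}$$
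*Here $\Gamma_1$ is standard exponential and independent of $Z$.*

It suffices to identify limits along these subsequences. We fix a sample point where Proposition 1 holds and argue deterministically. In the fixed case we assume $\gamma_n=\gamma_0$. In both cases it follows that
$$r_n=\min(\alpha_n,1/2)+O(k^{-1/2})\quad\text{whenever }r=1/2\text{ and }\gamma_0\le-1/2.\tag{9}$$

The residuals at $(\gamma_n',\sigma_n'e^{-t})$ are $R_i(t)=T_t(R_i)$, where $T_t(x)=H_{\gamma_n'}(e^th_{\gamma_n'}(x))$. This flow satisfies
$$\partial_tT_t(x)=h_{\alpha_n}(T_t(x)),\qquad e^{-\alpha_nT_t(x)}=1-e^t(1-e^{-\alpha_nx}).\tag{10}$$
The residuals are defined for $t<t_n^*$, where $t_n^*=-\log(1-e^{-\alpha_nR_1})$ if $\alpha_n>0$, and $t_n^*=\infty$ otherwise. We separate the largest residual from the others by setting
$$m_n(t)=w_n(R_1(t)),\qquad b_n(t)=\sum_{i\ge2}\big[w_n(R_i(t))-w_n(R_i)\big].$$
Let $\delta_n=e^{\sqrt L}k^{-1/2}$ if $r<1/2$, and $\delta_n=e^{\sqrt L}k^{-\max(1/2,\alpha_n)}$ if $r=1/2$. Let $\mathcal T_n=[-\delta_n,\delta_n]\cap(-\infty,t_n^*)$.

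**Proposition 2.** *Statements (a)–(c) hold uniformly in $t\in\mathcal T_n$.*

*(a) $\max_{i\ge2}|w_n(R_i(t))|\to0$ and $\sum_{i\ge2}(w_nw_n^\top)(R_i(t))\to I$.*

*(b) The direction of $b_n'(t)$ tends to $\mathbf e$, and its first coordinate is at least $c_0\sqrt k$. If $\gamma_0>-\kappa$, then $k^{-1/2}b_n'(t)\to d$.*

*(c) $m_n(t)=|m_n(t)|(\mathbf e_\infty+o(1))+o(1)$. Moreover, $m_n(t)\to0$ if $\gamma_0>-1/2$, or if $t\le(1-\varepsilon)t_n^*$ for a fixed $\varepsilon\in(0,1)$.*

*(d) $|b_n(-\delta_n)|/L\to\infty$. Also $|b_n(\delta_n)|/L\to\infty$ along the indices with $\delta_n<t_n^*$.*

These propositions are proved in Sections 3.2 and 3.3.

When $\gamma_0>-\kappa$, (6) shows that $\sqrt k\,t_n^*\to z^*$, where
$$z^*=\infty\ \ (\gamma_0>-1/2),\qquad z^*=\sqrt{\Gamma_1}\ \ (\gamma_0=-1/2),\qquad z^*=0\ \ (\gamma_0<-1/2).$$
Define $\mathcal C=\mathbb R\mathbf e$ if $\gamma_0\notin(-\kappa,-1/2]$, and otherwise
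$$\mathcal C=\{zd:z\le z^*\}\cup\{z^*d+y\mathbf e_\infty:y\ge0\}.$$

**Proposition 3.** *We have $l_{r_n}(\gamma_n')\to\operatorname{dist}^2(-S,\mathcal C)$.*

*Proof.* By Lagrange duality (Owen, 1990),
$$\mathcal L_n(t):=l_{r_n}(\gamma_n',\sigma_n'e^{-t})=\sup_\mu\ 2\sum_i\log\big(1+\mu\cdot w_n(R_i(t))\big),$$
where the logarithm of a nonpositive number is $-\infty$.

*Step 1: localization.* Let $J^\pm(t)$ be the expression under the supremum at $\mu=\pm\xi$. Then $\mathcal L_n\ge J^\pm$. By (E3), $J^+$ is nondecreasing and $J^-$ is nonincreasing on all of $(-\infty,t_n^*)$.

For $t\in\mathcal T_n$, choose the sign to be that of $t$. Expansion (14) of Lemma 2 and Proposition 2(a)–(c) give
$$J^\pm(t)\ge c_0|b_n(t)|+2\log(1+c_0|m_n(t)|)-C.\tag{11}$$
By (d) and monotonicity, $\inf_{t\notin\mathcal T_n}\mathcal L_n(t)\to\infty$.

Suppose that $\mathcal L_n(t_n)$ is bounded along a subsequence. Then $t_n\in\mathcal T_n$, and $(b_n(t_n),m_n(t_n))$ is bounded by (11). Whenever this pair converges to some $(b,m)$, Lemma 2 gives
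$$\mathcal L_n(t_n)\to\Lambda(S+b,m),$$
with $\Lambda$ as defined there.

*Step 2: the case $\gamma_0>-\kappa$.* By (b), $\sqrt k\,t_n\to z\le z^*$ and $b=zd$. By (c), $m\in\mathbb R_+\mathbf e_\infty$, and $m=0$ unless $z=z^*$.

All such pairs occur. For $z<z^*$, take $t_n=z/\sqrt k$. If $z^*<\infty$, then $t_n^*<\delta_n$, and $|m_n(t)|\to\infty$ as $t\uparrow t_n^*$. For each $y>0$ we can therefore choose $t_n\in(0,t_n^*)$ with $|m_n(t_n)|=y$, and (c) forces $\sqrt k\,t_n\to z^*$. The remaining pair $(z^*d,0)$ is approached as $z\uparrow z^*$.

By Lemma 2(iii), the infimum of $\Lambda(S+b,m)$ over these pairs is $\operatorname{dist}^2(-S,\mathcal C)$.

*Step 3: the case $\gamma_0\le-\kappa$.* Now $b$ and $m$ are multiples of $\mathbf e$. Lemma 2(iii) gives $\Lambda(S+b,m)\ge\operatorname{dist}^2(S,\mathbb R\mathbf e)$, with equality if $b+m=-(S\cdot\mathbf e)\mathbf e$.

To obtain equality, choose $t_n\in\mathcal T_n$ with
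$$\xi\cdot(b_n(t_n)+m_n(t_n))=-(S\cdot\mathbf e)(\xi\cdot\mathbf e).$$
Such a point exists by continuity, by (d), and by the divergence of $m_n$ at $t_n^*$. By (b) and (c), the terms $\xi\cdot b_n(t_n)$ and $\xi\cdot m_n(t_n)$ have the same sign up to $o(1)$. Both vectors are therefore bounded, and each limit point satisfies $b+m=-(S\cdot\mathbf e)\mathbf e$. ∎

We now finish the proof of Theorem 2. With $v_n=0$ and $\lambda=0$, Proposition 3 gives $D=\operatorname{dist}^2(-Z,\mathcal C)$. This is $\chi^2(1)$ when $\gamma_0\notin(-\kappa,-1/2]$.

Otherwise, condition on $\Gamma_1$ and on $|Z|=\varrho>\sqrt c$, and put $\psi=\arcsin(\sqrt c/\varrho)$. The curve $\mathcal C$ has two points of norm $\varrho\cos\psi$, and their directions make an angle of at least $\pi-\theta$. The disc of radius $\sqrt c$ around each of them covers an arc of angle $2\psi$ on the circle of radius $\varrho$. So the part of that circle on which $D>c$ has angle at most
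$$2\pi-4\psi+(2\psi-\pi+\theta)_+ .$$
Equality holds when $z^*=0$. For a straight line the angle is $2\pi-4\psi$. The additional term contributes
$$\frac1\pi\int_0^{\theta/2}\mathbb P\big(\sqrt c<|Z|<\sqrt c/\cos u\big)\,du,$$
which proves (4). In particular, $D$ is not $\chi^2(1)$ for $-\kappa<\gamma_0<-1/2$.

Finally, let $\gamma_0=-1/2>-\kappa$. As $\varepsilon\to0$, the ratio $\mathbb P(D\le\varepsilon^2\mid\Gamma_1)/(2\varepsilon)$ tends to the integral of the standard Gaussian density along $\mathcal C$. Each point beyond the corner has norm strictly smaller than its arc length from the origin. The integral therefore exceeds $(2\pi)^{-1/2}$, which is the corresponding limit for $\chi^2(1)$. By Fatou's lemma, $D$ is not $\chi^2(1)$. ∎

### 3.2. Proof of Proposition 1

Let $\bar q_n,\bar f_n,\bar w_n$ be defined with the deterministic $\bar r_n$ in place of $r_n$.

*The exponential sample.* By (E1), $k\,\mathbb E[|\bar w_n(E)|;E>L-C]\to0$ for each fixed $C$. When $r=1/2$ this quantity is $O(\bar q_n)$. We may therefore choose $x_n\sim L$ with $L-x_n\to\infty$ and $k\,\mathbb E[|\bar w_n(E)|;E>x_n]\to0$.

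We also have $\mathbb E[(\bar f_n\bar f_n^\top)(E);E\le x_n]\to I$. This follows from dominated convergence, except for the last diagonal entry when $r=1/2$. That entry equals
$$\bar q_n^2\big[(1+o(1))h_{2\bar r_n-1}(x_n)+O(1)\big],$$
and concavity gives $x_n/L\le\bar q_n^2h_{2\bar r_n-1}(x_n)\le1$.

The observations above $x_n$ contribute $o_{\mathbb P}(1)$ to $\sum\bar w_n(E_i)$. There are $o_{\mathbb P}(k)$ of them, and they include the two largest with probability tending to one. Conditionally on them, the other summands are i.i.d., uniformly $o(1)$, with mean $o(1/k)$ and second moment matrix $(I+o(1))/k$.

Lindeberg's theorem gives $\sum\bar w_n(E_i)\xrightarrow{d}Z$. The convergence is joint with (6) for the $E_i$, and $Z$ is independent of $(\Gamma_1,\Gamma_2)$, the first two points of a unit Poisson process.

For the uniform empirical distribution function $\mathbb G_k$, we use two classical facts:

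- $\mathbb P(\sup_u\mathbb G_k(u)/u\ge y)=1/y$ for $y\ge1$ (Daniels, 1945).
- $\sup_{\varepsilon_k\le u\le1}|\mathbb G_k(u)/u-1|\to0$ in probability if $k\varepsilon_k\to\infty$ (Wellner, 1978).

These give (7) for the $E_i$, in probability.

Collect these finitely many statistics, together with $\sqrt k(r_n-\bar r_n)$, in one vector. It converges in law along a further subsequence. Skorokhod's representation makes the convergence almost sure. The samples are then drawn from their conditional laws given that vector.

*The residuals.* We use the identity
$$H_\gamma\big(h_\gamma(x)+e^{\gamma x}y\big)=x+H_\gamma(y).\tag{12}$$
Consider a residual $x\le 2L+1$ at $(\gamma_n,\sigma_n)$. If $\gamma_0<0$, it becomes $x\gamma_n/\gamma_n'$ at $(\gamma_n',\sigma_n')$. If $\gamma_0\ge0$, it becomes $x+H_{\gamma_n'}(y)$, where
$$y=e^{-\gamma_n'x}\big(h_{\gamma_n}(x)-h_{\gamma_n'}(x)\big).$$
Here $|\sqrt k\,y|\le Ce^{x/8}$, and $\sqrt k\,y\to-v\eta_{\gamma_0,0}(x)$ locally uniformly.

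In both cases, ordering the $E_i$ decreasingly, (C) gives
$$R_i=E_i+k^{-1/2}\tilde\eta_n(E_i),\qquad|\tilde\eta_n(x)|\le Ce^{x/8},\qquad\tilde\eta_n\to\lambda\eta_{\gamma_0,\rho}-v\eta_{\gamma_0,0}$$
locally uniformly. Thus $\max_i|R_i-E_i|\to0$, which proves (6) and (7).

Apply Lemma 3(i) to $\sqrt k\,[\bar f_n(x+k^{-1/2}\tilde\eta_n(x))-\bar f_n(x)]$, which is $O(e^{3x/4})$. This gives (8) for $\bar w_n$.

It remains to replace $\bar r_n$ by $r_n$. We have $q_n/\bar q_n\to1$ because $(r_n-\bar r_n)L\to0$. For some intermediate value $r_n'$,
$$k^{-1/2}\sum_i(\chi_{r_n}-\chi_{\bar r_n})(R_i)=\sqrt k(r_n-\bar r_n)\,\frac1k\sum_i\partial_r\chi_{r_n'}(R_i).$$
This tends to zero by Lemma 3(i), since $\mathbb E\,\partial_r\chi_r(E)=0$. ∎

### 3.3. Proof of Proposition 2

Let $t=t_n$ be any sequence in $\mathcal T_n$.

#### 3.3.1. Proof of (a) and (c)

By (10), $|T_{\pm t}(x)-x|\le\delta_nh_{\alpha_n}(x+1)$ whenever the right side is below one. This bound tends to zero:

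- for each fixed $x$;
- uniformly for $x\le L-L^{2/3}$, if $r=1/2$;
- uniformly for $x\le R_1$, if $\gamma_0>-1/2$.

If $\gamma_0\le-1/2$ and $i\ge2$, then (10) and (6) give
$$e^{-\alpha_nR_i(t)}\ge\frac{e^{-\alpha_nR_i}-e^{-\alpha_nR_1}}{1-e^{-\alpha_nR_1}}\ge e^{-\alpha_nR_i}\big(1-e^{-\alpha_n(R_1-R_2)}\big)\ge c_0e^{-\alpha_nR_i}.$$
So $R_i(t)\le R_i+C$ for $i\ge2$, whatever $\gamma_0$ is. The counting function of $(R_i(t))_{i\ge2}$ is $(N(T_{-t}x)-1)_+$. By (7), this family satisfies the hypotheses of Lemma 3, which proves (a).

The first part of (c) follows from (E1) and (E2). If $\gamma_0>-1/2$, then $R_1(t)=R_1+o(1)$. If $\gamma_0\le-1/2$ and $t\le(1-\varepsilon)t_n^*$, then
$$e^{-\alpha_nR_1(t)}=1-e^{t-t_n^*}\ge\varepsilon e^{-\alpha_nR_1}.$$
In either case $R_1(t)\le L+C$, and (E1) applies.

#### 3.3.2. Proof of (b)

By (10),
$$k^{-1/2}b_n'(t)=\frac1k\sum_{i\ge2}(f_n'h_{\alpha_n})(R_i(t)).$$
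The first coordinate is at least $c_0$, because a positive fraction of the residuals exceed one.

If $\gamma_0>-\kappa$, then $\max(r,0)+\max(-\gamma_0,0)<1$. Lemma 3(i) gives the limit $d$.

If $\gamma_0\le-\kappa$ and $r<1/2$, then $\mathbb E[|f'(E)|h_{-\gamma_0}(E)]=\infty$. By truncation, the average of the norms of the summands diverges. For each fixed $X$, the terms with $R_i(t)\le X$ contribute $O(1)$. By (E2), the other terms have directions arbitrarily close to $\mathbf e_\infty$ when $X$ is large. So the direction of the sum tends to $\mathbf e_\infty$.

It remains to treat $r=1/2$ and $\gamma_0\le-1/2$. Put $\Sigma(s)=k^{-1}\sum_{i\ge2}e^{sR_i(t)}$. The first coordinate is at most $C\Sigma(\alpha_n)$. The second is at least $q_n(c_0\Sigma(r_n+\alpha_n)-C)$.

- If $\alpha:=-\gamma_0>1/2$, the upper bound on the counting function gives $\Sigma(\alpha_n)\le k^{\max(0,\alpha-1)+o(1)}$. Some $R_i(t)$ with $i\ge2$ exceeds $L-L^{2/3}$, so $q_n\Sigma(r_n+\alpha_n)\ge k^{\alpha-1/2+o(1)}$.
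- If $\gamma_0=-1/2$, then $\Sigma(\alpha_n)=O(1)$. By (9) and Lemma 3(ii), $\Sigma(r_n+\alpha_n)\ge c_0\Sigma(2r_n)\sim c_0q_n^{-2}$.

In both cases the ratio of the second coordinate to the first diverges. The direction therefore tends to $(0,1)$.

#### 3.3.3. Proof of (d)

If $\delta_n=e^{\sqrt L}k^{-1/2}$, integrate the lower bound in (b).

Otherwise $r=1/2$ and $\alpha_n>1/2$. Then $t_n^*=o(\delta_n)$, so only $-\delta_n$ needs attention. Write $\delta_n=e^{-\alpha_nx_n}$ with $x_n=L-\sqrt L/\alpha_n$. For $R_i>x_n$, (10) gives
$$e^{-\alpha_nR_i(-\delta_n)}\ge e^{-\alpha_nR_i}+\delta_n/2\ge\tfrac32e^{-\alpha_nR_i}.$$
Each such residual therefore decreases by at least $c_0$. By (7), there are $(1+o(1))ke^{-x_n}$ of them. By (E3), all terms of $-\xi\cdot b_n(-\delta_n)$ are nonnegative. Using (E3) again and (9),
$$-\xi\cdot b_n(-\delta_n)\ge c_0\sqrt k\,q_ne^{(r_n-1)x_n}\ge c_0L^{-1/2}e^{\sqrt L/(2\alpha_n)}.$$
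This proves (d). ∎

### 3.4. Proof of Theorem 1

Use Proposition 1 with $v_n=0$. By (7), Lemma 3 applies to the residuals. Lemma 2 with $m=0$ then gives
$$l_{r_n}(\gamma_n,\sigma_n)\to|Z+\lambda\beta_\rho|^2,$$
in both the fixed and the adaptive case. Since $\eta_{\gamma_0,\rho}$ has a strict constant sign, the first coordinate of $\beta_\rho$ is nonzero. ∎

### 3.5. Proof of Theorem 3

In the adaptive case $\mathcal C=\mathbb R\mathbf e$ for every $\gamma_0$. A unit normal to this line is $\nu=(\gamma_0,q)/\tau$ if $\gamma_0>-1/2$, and $\nu=(-1,0)$ otherwise.

Modulo $\mathbb R\mathbf e$, we have $\beta_\rho=d(-\rho)/(\gamma_0+\rho)$. Formula (5), with continuity at $\gamma_0+\rho=0$, gives in both cases
$$\nu\cdot\beta_\rho=\frac1{(1-\rho)(\tau-\rho)},\qquad\nu\cdot\beta_0=\frac1\tau .$$
Proposition 3 therefore says that, almost surely and for all $v$,
$$l_{\hat r}(\gamma_n+v/\sqrt k)\to\frac{(v-V)^2}{\tau^2},\qquad V=\tau\,\nu\cdot Z+\frac{\lambda\tau}{(1-\rho)(\tau-\rho)}.\tag{13}$$
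Together with Section 3.4, this proves (i).

By (6), the largest excess is eventually unique. By Lemma 4, each fixed sublevel set of the profile is then an interval containing $\hat\gamma$. By (13), its endpoints in the variable $v$ tend to $V\pm\tau\sqrt c$. This holds for every $c>0$, so $\sqrt k(\hat\gamma-\gamma_n)\to V$. This proves (ii).

Any sequence of points of the joint region can thus be written $(\gamma_n',\sigma_n'e^{-t_n})$ with $v_n$ bounded. Pass to subsequences on which $v_n$ converges. Step 1 of Proposition 3 shows that $|t_n|\le\delta_n$ and that $b_n(t_n)$ is bounded. Proposition 2(b) then gives $t_n=O(k^{-1/2})$. For $\gamma_0<-1/2$, the fitted endpoint is $e^{-t_n}\sigma_n/|\gamma_n|$, and $\delta_n=k^{\gamma_0+o(1)}$. This proves (iii).

For (iv), consider the submodel $G_{\gamma,\sigma(\gamma)}$ near $\gamma_0$, where
$$\sigma(\gamma)=\frac{1+\gamma_0}{1+\gamma}\quad(\gamma_0>-1/2),\qquad\sigma(\gamma)=\frac\gamma{\gamma_0}\quad(\gamma_0\le-1/2).$$
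In the first case, the Fisher matrix for $(\gamma,\log\sigma)$ is
$$\frac1{(1+\gamma)(1+2\gamma)}\begin{pmatrix}2&1\\1&1+\gamma\end{pmatrix}$$
(Smith, 1987), so the information in the submodel is $(1+\gamma)^{-2}$. In the second case, $-\log(1+\gamma_0Y)$ is exponential with mean $|\gamma|$, so the information is $\gamma^{-2}$.

In both cases the root density is absolutely continuous in $\gamma$, and differentiable at $\gamma_0$ for almost every $y$. The information is finite and continuous. These properties imply differentiability in quadratic mean (Lehmann and Romano, 2005, Theorem 12.2.1), here with information $\tau^{-2}$.

By contiguity, the length bound persists under every $\gamma_0+v/\sqrt k$. The midpoint of $I_n$ therefore misses that parameter by more than $x/\sqrt k$ with limiting probability at most $\mathbb P(\chi^2(1)>c)$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the worst local risk for a bowl-shaped loss from below by the Gaussian risk with variance $\tau^2$. For the loss $\mathbf 1\{|\cdot|>x\}$ it gives
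$$\mathbb P(\tau^2\chi^2(1)>x^2)\le\mathbb P(\chi^2(1)>c).$$
Hence $x\ge\tau\sqrt c$. ∎

### 3.6. Proof of Theorem 4

Work in the adaptive case, and include $\hat\rho$ in the almost sure representation. Append the third coordinate of $g_{r_n}$ to $f_n$, and that of $g_r$ to $f$. Define $d$ and $\beta_\rho$ by the same expectations.

The new function is bounded, as are its derivatives in $x$ and $r$. The proofs of Propositions 1 and 2 thus apply, with $I$ replaced by a matrix $B$ and with $Z\sim\mathcal N(0,B)$. There are two cases.

- If $\gamma_0>-1/2$, then $B=\operatorname{Cov}f(E)$, $\mathbf e=d/|d|$, and $m_n(t)\to0$ on $\mathcal T_n$.
- If $\gamma_0\le-1/2$, the second row of $B$ is $(0,1,0)$, and the remaining block is the covariance of the other two coordinates. The third coordinate of $b_n'$ is at most $C$ times the first in absolute value. Hence $\mathbf e=\mathbf e_\infty=(0,1,0)$.

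In both cases $B$ is invertible. We apply Lemma 2, and measure distances, after multiplication by $B^{-1/2}$.

*The vectors $\mathbf e,\beta_\rho,\beta_0$ are linearly independent.* If $\gamma_0>-1/2$, a linear relation gives a combination of $h_{-\gamma_0},\eta_{\gamma_0,\rho},\eta_{\gamma_0,0}$ whose Laplace transform vanishes at $1$, $1-r$ and $2-r$, counted with multiplicity. After an invertible change of coefficients, that transform is
$$\frac1{s(s+\gamma_0)}\Big(c_1+\frac{c_2}{s-\rho}+\frac{c_3}s\Big).$$
It has at most two zeros unless all the $c_j$ vanish.

If $\gamma_0\le-1/2$, the first and third coordinates of a relation make $c_2/(s-\rho)+c_3/s$ vanish at $s=1$ and $s=3/2$. Again the relation is trivial.

*The joint limit.* Put $\hat\beta_n=\operatorname{diag}(1,q_n,1)M(\gamma_n')$, with $v_n=v$. Then $\hat\beta_n\to\beta$, where $\beta=\beta_\rho$, except that $\beta=\beta_\rho+d/\rho$ when $\gamma_0=0$ and $v<0$. In all cases $\mathbf e$ and $\beta$ span the plane $\Pi=\operatorname{span}(\mathbf e,\beta_\rho)$.

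Let $\mathcal L_n(t,y)$ be the ratio for the vectors $w_n(R_i(t))-y\hat\beta_n/k$, where $|y|\le L$. This shift is $O(L/k)$, so Proposition 2(a) remains true.

Take $t=v=0$. By (14), $\mathcal L_n(0,y_n)$ can be bounded only if $y_n$ is bounded. Lemma 2 gives
$$\tilde l(\gamma_0,\sigma_n)\to\operatorname{dist}^2(Z,\mathbb R\beta_\rho)\sim\chi^2(2).$$

*The profile limit.* Suppose that $\mathcal L_n(t_n,y_n)$ is bounded. The shift changes $J^\pm$, now formed with $(\xi,0)$, by $O(L)$ at $\pm\delta_n$. So Proposition 2(d) and monotonicity still force $t_n\in\mathcal T_n$.

Choose bounded vectors $\mu_n$ with $\mu_n\cdot\hat\beta_n=0$ and $\mu_n\cdot\mathbf e=1$. Expansion (14) at $\pm\mu_n$ bounds $\mathcal L_n(t_n,y_n)$ below by the right side of (11). Hence $b_n(t_n)$ and $m_n(t_n)$ are bounded. Another use of (14) shows that $y_n$ is bounded.

For $y_n\to y$, Steps 2 and 3 of Proposition 3 apply with $S-y\beta$ in place of $S$. Therefore
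$$\tilde l(\gamma_0+v/\sqrt k)\to\operatorname{dist}^2(S,\Pi)=\operatorname{dist}^2(Z-v\beta_0,\Pi).$$
This is the stated law, with $C_0=\operatorname{dist}^2(\beta_0,\Pi)>0$. ∎

## 4. Conclusion

The joint regions of Worms and Worms are valid for every real index. Their profile statistic has a nonstandard limit exactly on $(-\min(1,1-r),-1/2]$. Choosing $r$ from the data removes this range and gives optimal intervals on the whole line.

These are first order results, and no simulation study is offered. At $r=1/2$ the normalization is logarithmic, so convergence may be slow. Theorem 4 needs a consistent estimator of $\rho$ and a bounded standardized bias. It does not cover the diverging bias that Zhou (2026) treats for $\gamma>0$.

## 5. Appendix

**Proof of Lemma 1.** Write $\gamma=\gamma_0$ and $t=1/\bar F(u_n)$, so that $Q_n(x)=U(te^x)-u_n$.

We use Drees' inequality (de Haan and Ferreira, 2006, Theorem 2.3.6). Under (2) there are functions $a_0,A_0$ such that $A_0/A$ and $(a_0/a-1)/A$ have finite limits and, for all $\varepsilon,\delta>0$, large $t$ and $x\ge0$,
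$$\Big|\frac{U(te^x)-U(t)}{a_0(t)}-h_\gamma(x)-A_0(t)\Psi(x)\Big|\le\varepsilon|A_0(t)|e^{(\gamma+\rho+\delta)x}.$$
Here $\Psi(x)$ is $h_{\gamma+\rho}(x)$ if $\rho<0$, $xe^{\gamma x}/\gamma$ if $\rho=0\ne\gamma$, and $x^2/2$ if $\rho=\gamma=0$. Take $\delta\le1/8$, with $\delta<|\gamma|$ if $\gamma<0$.

Since $U(t)\le u_n\le U(te^x)$ for $x>0$, letting $x\downarrow0$ gives $u_n-U(t)=o(a(t)a_n)$. Put $\Delta_n=(Q_n/\sigma_n-h_\gamma)/a_n$. We claim that
$$|\Delta_n(x)|\le Ce^{(\gamma+\delta)x},\qquad\Delta_n(x)\to e^{\gamma x}\eta_{\gamma,\rho}(x)\ \text{ locally uniformly}.$$
For $\gamma\ge0$ this follows directly from the inequality and (2).

For $\gamma<0$, letting $x\to\infty$ gives $\omega-U(t)=a_0(t)(|\gamma|^{-1}+A_0(t)\Psi(\infty))$. Thus $(\sigma_n/a(t)-1)/a_n$ converges. So $\Delta_n$ converges locally uniformly to the right side of (2) plus a multiple of $h_\gamma$. Subtraction also gives
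$$1+\gamma Q_n(x)/\sigma_n=|\gamma|(\omega-U(te^x))/\sigma_n=e^{\gamma x}\big(1+O(a_ne^{\delta x})\big),$$
which is the claimed bound. The limit of $\Delta_n$ therefore vanishes at infinity. This fixes the multiple of $h_\gamma$ and identifies the limit as $e^{\gamma x}h_\rho(x)/(\gamma+\rho)$.

Now apply (12) with $y=a_ne^{-\gamma x}\Delta_n(x)$, which is $O(k^{-1/4})$ on $(0,2L]$. This gives (C). ∎

**Lemma 2.** *Let $W_1,\dots,W_k$ be vectors of fixed dimension, depending on $n$, with $\max_{i\ge2}|W_i|\to0$ and $\sum_{i\ge2}W_iW_i^\top\to I$. Put $S_n=\sum_{i\ge2}W_i$.*

*(i) Uniformly for bounded $\mu$,*
$$2\sum_i\log(1+\mu\cdot W_i)=2\mu\cdot S_n-|\mu|^2+2\log(1+\mu\cdot W_1)+o(1).\tag{14}$$

*(ii) If $S_n\to S$ and $W_1\to m$, the supremum of the left side over all $\mu$ tends to*
$$\Lambda(S,m)=\sup_\mu\{2\mu\cdot S-|\mu|^2+2\log(1+\mu\cdot m)\}.$$

*(iii) We have $\Lambda(S,0)=|S|^2$. For a unit vector $\mathbf u$, $\Lambda(S,y\mathbf u)\ge\operatorname{dist}^2(S,\mathbb R\mathbf u)$, with equality if $y=-S\cdot\mathbf u$. Moreover,*
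$$\inf_{y\ge0}\Lambda(S,y\mathbf u)=\operatorname{dist}^2(-S,\mathbb R_+\mathbf u).$$

*Proof.* Taylor's formula gives (i).

For (ii), the left side of (14) is concave and vanishes at $\mu=0$. Since $\log(1+x)\le x$, it is eventually negative on the sphere of radius $2|S|+2|m|+1$. So the supremum can be restricted to that ball. There, the exponential of the left side converges uniformly.

For (iii), put $s=S\cdot\mathbf u$. Then
$$\Lambda(S,y\mathbf u)=\operatorname{dist}^2(S,\mathbb R\mathbf u)+\sup_x\{2xs-x^2+2\log(1+xy)\}.$$
The last supremum is nonnegative, and it is zero if $y=-s$. If $s,y\ge0$, taking $x=s$ shows that it is at least $s^2$, with equality at $y=0$. ∎

**Lemma 3.** *Let $r_n\le1/2$ tend to $r$. Let $(x_i)$ be families of at most $k$ positive numbers, with counting functions $N$. Assume that $N(x)\le Cke^{-x}$ for all $x\ge0$, and that $N(x)\sim ke^{-x}$ for each fixed $x>0$. If $r=1/2$, assume that this equivalence is uniform on $[0,L-L^{2/3}]$.*

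*(i) Suppose that $\phi_n\to\phi$ uniformly on bounded sets, that $\phi$ is continuous, and that $|\phi_n(x)|\le Ce^{sx}$ on $(0,2L]$ for some $s<1$. Then $k^{-1}\sum\phi_n(x_i)\to\mathbb E\phi(E)$.*

*(ii) We have $\max|w_n(x_i)|\to0$ and $\sum(w_nw_n^\top)(x_i)\to I$. If $r=1/2$, then also $k^{-1}\sum e^{2r_nx_i}\sim q_n^{-2}$.*

*Proof.* The upper bound on $N$ gives $\max x_i\le L+C$, and uniform integrability of $e^{sx}$ for $s<1$. The measures $k^{-1}\sum\delta_{x_i}$ converge weakly to the exponential law. This proves (i).

With (E1), it also proves (ii), except for the last diagonal entry when $r=1/2$. In that case
$$\frac1k\sum e^{2r_nx_i}=O(1)+2r_n\int_0^{L+C}e^{(2r_n-1)x}\,\frac{N(x)}{ke^{-x}}\,dx\sim h_{2r_n-1}(L).$$
Indeed, $e^{(2r_n-1)x}$ is nonincreasing, so the interval $[L-L^{2/3},L+C]$ carries a vanishing fraction of its integral. The expansion in (E1) completes the proof. ∎

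The last lemma is a weighted version of Zhang's (2007) uniqueness theorem, combined with the standard connectedness argument for empirical likelihood regions.

**Lemma 4.** *Fix $c\ge0$ and a compact set of values $r\le1/2$. For all large $k$ and every positive sample with a unique maximum, $l_r$ has a unique zero $(\hat\gamma,\hat\sigma)$, and $\{\gamma:l_r(\gamma)\le c\}$ is a compact interval containing $\hat\gamma$.*

*Proof.* The set $\mathcal W_c$ of probability vectors with $-2\sum\log(kp_i)\le c$ is compact and convex. On $\mathcal W_{c+1}$ we have $p_i\le C/k$, because the nonnegative terms $kp_i-1-\log(kp_i)$ have a bounded sum.

Fix $p\in\mathcal W_{c+1}$ and put $b=\gamma/\sigma>-1/\max Y_i$. The first constraint gives $\sigma=\sum p_jH_b(Y_j)$, and hence residuals $R_i(b)=H_b(Y_i)/\sigma$. The second constraint is
$$\Phi(b):=\sum p_i\chi_r(R_i(b))=0.$$

Let $b<b'$. The ratio $H_b/H_{b'}$ is strictly increasing, because both functions vanish at zero and the ratio of their derivatives is strictly increasing. So $R_i(b)-R_i(b')$ has weighted sum zero, and changes sign once, from negative to positive, as $Y_i$ increases. Strict convexity gives
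$$\Phi(b)-\Phi(b')>\sum p_i\chi_r'(R_i(b'))\,\big(R_i(b)-R_i(b')\big)\ge0 .$$

As $b\to\infty$, $\Phi(b)\to\chi_r(1)$, which is negative by Jensen's inequality. At the other end, $\Phi(b)\to1-P+P\chi_r(1/P)$, where $P\le C/k$ is the weight of the maximum. This limit is positive for large $k$, since $\chi_r(x)\to\infty$ locally uniformly in $r$.

There is thus a unique root, and it is continuous in $p$. Let $\gamma(p)$ be the corresponding index. By compactness, $\{\gamma:l_r(\gamma)\le c\}=\gamma(\mathcal W_c)$, which is a compact interval. Uniform weights give the unique zero. ∎
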